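# Cubic Time-to-Excitation of Integral Concurrent Learning under Reference Replay: Matching Worst-Case Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reference replay guarantees that concurrent learning collects data with finite excitation (FE), provided that a training segment passes an offline test. The known bounds on the time-to-FE require a locally Lipschitz regressor and can grow arbitrarily fast in the size $R$ of the initial error. We show that, for every continuous regressor, integral concurrent learning reaches FE in time $O(1+R^3/\kappa)$, where $\kappa$ is the smallest eigenvalue of the control gain. We construct smooth plants that attain this order. For regressors of polynomial growth order $q$, the worst-case order is $R^q/\kappa$ if $2\le q<3$, $R^3/(\kappa\log R)$ if $q=3$, and $R^3/\kappa$ if $q>3$.

The lower bounds assume unit adaptation rate, a scalar gain $\kappa$ between $1$ and a small multiple of $R$, data stored at replay instants only, a bounded total learning gain, and a positive FE threshold. For integer $\kappa$ and zero learning gain during replay, the cubic lower bound also holds with threshold zero. In the examples, short bursts cancel the integrated regressor. Integrating the dyadic product of the regressor instead yields FE in one cycle on these examples, and in time $O(1+R^2/\kappa)$ in general.

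## I. Introduction

Lyapunov-based adaptive control achieves asymptotic tracking for plants whose uncertainty is linear in unknown parameters. Convergence of the parameter estimates is classically obtained from persistency of excitation (PE) [2]. Concurrent learning (CL) [3] adds recorded data to the update law and needs only that this data reaches full rank once, which is called finite excitation (FE). Two variants avoid the state derivative. Integral CL (ICL) [4] stores integrals of the regressor. The other variant, which we call Gramian CL, stores integrals of its dyadic product, cf. [1], [5].

FE is a property of the closed-loop trajectory and therefore depends on the unknown parameters. Gallegos and Aguila-Camacho [6] enforce it by temporarily modifying the reference. Kaufmann and Reger [1] repeat a training segment that has passed an offline test. They prove that FE occurs under both variants and, for locally Lipschitz regressors, bound the time this takes. Let $R$ bound the initial error and let $\kappa$ be the smallest eigenvalue of the control gain. Their bound for ICL has order $R^2L(R)^2/\kappa$, where $L(R)$ is a Lipschitz constant of the regressor on a tube of radius $R$ around the training segment. This is $R^{2q}/\kappa$ for polynomials of degree $q$, and it can grow arbitrarily fast for general smooth regressors. The actual control task has to wait until replay ends, so it matters how much of this growth is real.

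In this work, we determine the worst-case growth. *Our central result is that the time-to-FE of ICL is at most cubic in $R$ for every continuous regressor that passes the offline test, and that the exponent three is attained* (Theorems 1–3). The orders are as follows.

| Growth order of the regressor | ICL | Gramian CL |
|---|---|---|
| $2\le q<3$ | $R^q/\kappa$ | $R^2/\kappa$ |
| $q=3$ | $R^3/(\kappa\log R)$ | $R^2/\kappa$ |
| $q>3$, or unrestricted | $R^3/\kappa$ | $R^2/\kappa$ |

Each entry is an upper bound, up to a constant factor and two additional replay cycles. Each is attained by one fixed plant for all large $R$ and all scalar gains $1\le\kappa\le cR$. This holds with unit adaptation rate, a fixed positive FE threshold, data stored at replay instants, and learning inactive during replay. For ICL, the lower bounds persist when learning is active with a bounded total gain. For integer gains and inactive learning, the cubic one also holds for the exact rank test used in [1].

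The exponent three has the following origin. Replay can spend tracking-error energy of order $R^2/\kappa$. To spoil the data of one cycle, the state must leave a fixed tube around the reference. It crosses this tube with speed $O(R)$, which costs energy of order at least $1/R$. The main work is to build a closed loop that spoils every cycle at this minimal cost and keeps doing so for $R^3/\kappa$ cycles. Subsection III-E compares the findings with earlier work.

*Notation.* $\|\cdot\|$ is the Euclidean or spectral norm. We write $a\lesssim b$ if $a\le Cb$ for a constant $C$, and $a\asymp b$ if also $b\lesssim a$. The permitted dependence of constants is stated where they are used.

## II. Preliminaries

We recall the setting of [1].

### A. Closed loop and data-acquisition methods

The plant and the control law are
$$\dot x=Y(x)\theta+u,\qquad u=-Ke-Y(x)\hat\theta+\dot x_{\mathrm r},$$
with regressor $Y:\mathbb R^n\to\mathbb R^{n\times p}$, tracking error $e=x-x_{\mathrm r}$ and symmetric gain $K\succ0$. Fix a window length $\Delta t>0$ and define
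$$\mathcal Y(\tau)=\int_{\tau-\Delta t}^{\tau}Y(x)\,dt,\qquad \mathcal W(\tau)=\int_{\tau-\Delta t}^{\tau}Y(x)^\top Y(x)\,dt .$$
The stored instants form a finite, piecewise constant set $\mathcal T(t)\subset[\Delta t,t]$. The data matrix is
$$G(t)=\sum_{\tau\in\mathcal T(t)}\mathcal Y(\tau)^\top\mathcal Y(\tau)\ \ \text{(ICL)},\qquad G(t)=\sum_{\tau\in\mathcal T(t)}\mathcal W(\tau)\ \ \text{(Gramian CL)}.$$
Both update laws can be implemented without knowing $\theta$ [1, Sec. II-B]. We need only their error form. With $\tilde\theta=\hat\theta-\theta$, a symmetric adaptation rate $\Gamma\succ0$ and a piecewise continuous learning gain $k(t)\ge0$, it reads
$$\dot e=-Ke-Y(x)\tilde\theta,\qquad \dot{\tilde\theta}=\Gamma\big(Y(x)^\top e-kG\tilde\theta\big).\tag{1}$$
If solutions are not unique, our upper bounds apply to each of them.

Let $z=(e^\top,\tilde\theta^\top)^\top$, $\kappa=\lambda_{\min}(K)$ and $\gamma=\lambda_{\max}(\Gamma)^{1/2}$. The function $V=\frac12\|e\|^2+\frac12\tilde\theta^\top\Gamma^{-1}\tilde\theta$ satisfies $\dot V\le-\kappa\|e\|^2$. Throughout, $R\ge1$ is a number with $2V|_{t=0}\le R^2$. Then
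$$\|e\|\le R,\qquad \|\tilde\theta\|\le\gamma R,\qquad \int_0^\infty\|e\|^2dt\le\frac{R^2}{2\kappa}.\tag{2}$$

### B. Reference replay and the time-to-FE

During replay, $x_{\mathrm r}\in C^1$ is the $T_{\mathrm p}$-periodic extension of a training segment $x_{\mathrm t}:[0,T_{\mathrm p}]\to\mathbb R^n$. Let $\mathcal T_{\mathrm t}\subset[\Delta t,T_{\mathrm p}]$ be a finite set with maximum $T_{\max}$. Let $G_{\mathrm t}$ be the data matrix of the chosen method, evaluated on $x=x_{\mathrm t}$ with the instants $\mathcal T_{\mathrm t}$, and put $\lambda_{\mathrm t}=\lambda_{\min}(G_{\mathrm t})$. We call the elements of $\mathcal T_{\mathrm t}+\mathbb N_0T_{\mathrm p}$ *replay instants*.

**Assumption 1.** *The regressor is continuous, the offline test $\lambda_{\mathrm t}>0$ holds, and $\mathcal T(T_{\max}+lT_{\mathrm p})\supseteq\mathcal T_{\mathrm t}+lT_{\mathrm p}$ for all $l\in\mathbb N_0$.*

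For a relative threshold $\mu\in[0,1)$, the time-to-FE is
$$T_\mu=\inf\{t\ge0:\lambda_{\min}(G(t))>\mu\lambda_{\mathrm t}\}.$$
The time $T^\star$ of [1] is $T_0$. A positive threshold, as in [4], also permits a guarantee on the subsequent convergence rate. What happens after $T_\mu$ does not affect $T_\mu$. We therefore let replay run forever, and conditions on $k$ concern the replay phase only.

The $l$th cycle is $I_l=[lT_{\mathrm p},(l+1)T_{\mathrm p}]$. It *fails* if $\lambda_{\min}(G(T_{\max}+lT_{\mathrm p}))\le\mu\lambda_{\mathrm t}$. If at most $N$ cycles fail, then $T_\mu\le T_{\max}+NT_{\mathrm p}$.

The regressor has *growth order* $q\ge2$ if $\|Y(x)\|/(1+\|x\|)^q$ is bounded. Define
$$J_q(R)=1+\int_1^Rh^{2-q}\,dh\in[1,R].$$
For large $R$, this has order $R^{3-q}$ if $q<3$, order $\log R$ if $q=3$, and order $1$ if $q>3$. Finally, let
$$M(h)=1+\max\{\|Y(x_{\mathrm t}(t)+\xi)\|:t\in[0,T_{\mathrm p}],\ \|\xi\|\le h\}.$$
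By (1) and (2), wherever $e\ne0$,
$$\tfrac{d}{dt}\|e\|\le-\kappa\|e\|+\gamma R\,M(\|e\|).\tag{3}$$

## III. Results

### A. Cubic upper bound under mere continuity of the regressor

**Theorem 1.** *Consider ICL under Assumption 1 and let $\mu\in[0,1)$. Then*
$$T_\mu\le 2T_{\mathrm p}+C\,\frac{R^3}{\kappa}.$$
*If $Y$ has growth order $q\ge2$, then*
$$T_\mu\le 2T_{\mathrm p}+C_q\,\frac{R^3}{\kappa J_q(R)}.$$
*The constants depend only on $Y,x_{\mathrm t},\mathcal T_{\mathrm t},\Delta t,\Gamma,\mu$ and, for $C_q$, on $q$. The constant $C$ depends on $Y$ only through its values within distance one of the training segment.*

*Proof.* 1a) *A failed cycle contains an excursion.* Suppose that cycle $l$ fails. Stack the matrices $\mathcal Y(\tau+lT_{\mathrm p})$, $\tau\in\mathcal T_{\mathrm t}$, vertically. This stack maps some unit vector to a vector of norm at most $\sqrt{\mu\lambda_{\mathrm t}}$. The training stack maps the same vector to one of norm at least $\sqrt{\lambda_{\mathrm t}}$. Hence
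$$\int_{I_l}\|Y(x)-Y(x_{\mathrm r})\|\,dt\ge(1-\sqrt\mu)\sqrt{\lambda_{\mathrm t}/|\mathcal T_{\mathrm t}|}=:2\omega.$$
By uniform continuity on a compact tube, there is $h_0\in(0,1]$ such that $\|e\|\le h_0$ implies $\|Y(x)-Y(x_{\mathrm r})\|\le\omega/T_{\mathrm p}$. Thus
$$\int_{I_l\cap\{\|e\|>h_0\}}\|Y(x)-Y(x_{\mathrm r})\|\,dt\ge\omega.\tag{4}$$
In particular, $H=\max_{I_l}\|e\|$ lies in $(h_0,R]$.

1b) *Energy of an excursion.* Suppose also that $l\ge1$, and put $E_l=\int_{I_{l-1}\cup I_l}\|e\|^2dt$. If $\|e\|\ge h_0/2$ throughout $I_{l-1}$, then $E_l\ge T_{\mathrm p}h_0^2/4$. Otherwise, $\|e\|$ rises from $h_0/2$ to $H$ within $I_{l-1}\cup I_l$. By (3), the derivative of $\int_0^{\|e(t)\|}h^2M(h)^{-1}dh$ is at most $\gamma R\|e\|^2$. Therefore
$$E_l\ge\frac1{\gamma R}\int_{h_0/2}^{H}\frac{h^2}{M(h)}\,dh.\tag{5}$$
Restricting this integral to $[h_0/2,h_0]$ shows that $E_l\gtrsim1/R$ in both cases.

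1c) *Refinement under growth order $q$.* We claim that $E_l\gtrsim J_q(R)/R$. In the first case of 1b), this follows from $J_q(R)\le R$. In the second case, put $H'=\max\{1,H\}$ and use $M(h)\lesssim h^q$ for $h\ge h_0/2$. Then (5) gives $RE_l\gtrsim J_q(H')$, while (4) gives
$$1\lesssim\int_{I_l}\|e\|^qdt\le (H')^{q-2}E_l.$$
The claim follows from $J_q(R)\le J_q(H')+R(H')^{2-q}$.

1d) *Counting.* By (2), $\sum_{l\ge1}E_l\le R^2/\kappa$. The number of failed cycles with $l\ge1$ is thus $\lesssim R^3/\kappa$ in general, and $\lesssim R^3/(\kappa J_q(R))$ under growth order $q$. ∎

### B. Smooth plants that attain the upper bound

**Theorem 2.** *For each $q\ge2$, there are a $C^\infty$ regressor $Y:\mathbb R^3\to\mathbb R^{3\times2}$ of growth order $q$, a $C^\infty$ training segment with four data windows, and constants $c,\varepsilon_0>0$ with the following properties. The windows cover the whole training segment, and both offline tests hold.*

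*Run ICL with $\Gamma=\mathrm I$ and $K=\kappa\mathrm I$, storing only replay instants. Suppose that, for some $\bar k\ge0$,*
$$k(t)|\mathcal T(t)|\le\bar k\ \text{ for all }t,\qquad 1\le\kappa\le\frac{\varepsilon_0R}{1+\bar k}.$$
*Then, for $e(0)=0$ and all $\tilde\theta(0)$ in a nonempty open subset of the ball of radius $R$,*
$$\|G(t)\|\le\frac\kappa R\quad\text{and}\quad\|z(t)\|\ge\frac R4\qquad\text{for all }t\le\frac{cR^3}{\kappa J_q(R)}.$$
*In particular, $T_\mu\ge cR^3/(\kappa J_q(R))$ whenever $\kappa\le\mu\lambda_{\mathrm t}R$.*

*On the same plant, Gramian CL with $K=\kappa\mathrm I$, $e(0)=0$ and storage as in Assumption 1 has $T_\mu\le T_{\mathrm p}$ for all $\tilde\theta(0)$, $\kappa>0$ and $\mu\in[0,1)$.*

Thus the entire ICL data matrix stays small. For $k=0$, this holds even if all past replay instants are retained.

*Proof strategy.* Almost all of the time, $\tilde\theta$ is nearly orthogonal to the regressor, so that tracking is nearly perfect. Before the regressor turns to a new direction, a short burst of $e$ reflects $\tilde\theta$ so that it is nearly orthogonal to that direction as well. The burst is a half-turn in a plane of the error space, and the regressor is its angular velocity. Its contribution to $\mathcal Y$ therefore has length almost exactly $\pi$, whatever the size of $\tilde\theta$. We let the training data of the window be the negative of this contribution. The energy lost in one burst leaves a small misalignment of known sign, which triggers the next burst.

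*Proof.* 2a) *Directions.* With indices modulo four, define the orthonormal pairs $(d_j,n_j)$, unit vectors $v_j$ and angles $\alpha_j$ as follows. All vectors are columns.

| $j$ | $d_j$ | $n_j$ | $v_j$ | $\alpha_j$ |
|---|---|---|---|---|
| 0 | $(1,0)$ | $(0,1)$ | $(-1,1)/\sqrt2$ | $\pi/4$ |
| 1 | $(0,1)$ | $(1,0)$ | $(1,-1)/\sqrt2$ | $\pi/4$ |
| 2 | $(1,0)$ | $(0,1)$ | $(-1,\sqrt3)/2$ | $\pi/6$ |
| 3 | $(1,\sqrt3)/2$ | $(\sqrt3,-1)/2$ | $(1,-\sqrt3)/2$ | $\pi/6$ |

The reflection $S_j=\mathrm I-2v_jv_j^\top$ maps $d_j$ to $d_{j+1}$ and $n_j$ to $n_{j+1}$. Moreover,
$$v_j=-d_j\sin\alpha_j+n_j\cos\alpha_j=d_{j+1}\sin\alpha_j-n_{j+1}\cos\alpha_j.\tag{6}$$
With $B_j=\pi/(2\cos\alpha_j)\in[\frac32,3]$, we have
$$B_j(n_{j+1}-n_j)=-\pi v_j.\tag{7}$$

2b) *The plant.* Fix two functions $b,\chi\in C^\infty(\mathbb R)$:

- $b$ has compact support in $(0,15)$, with $0\le b\le\frac1{12}$, $b=\frac1{12}$ on $[2,12]$, and $\int b=1$.
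- $\chi$ has compact support in $(0,90)$. On $[0,3]$ it takes values in $[-1,0]$ and has integral $-2$. On $[3,90]$ it takes values in $[0,1]$, and $\chi=1$ on $[4,89]$.

Let $\Delta t=120$, $t_j=120j$, $T_{\mathrm p}=480$ and $\mathcal T_{\mathrm t}=\{t_1,t_2,t_3,t_4\}$. Put $m(h)=(1+h^2)^{(q-1)/2}$. For $t\in[0,120]$, define
$$y(t_j+t,h)=-B_jb(t)\,n_j+\chi(t-15)\,h\,m(h)\,v_j+B_jb(t-105)\,n_{j+1}.\tag{8}$$
This function is smooth and $T_{\mathrm p}$-periodic in time. Its three terms act in consecutive stages of lengths $15$, $90$ and $15$, which we call *priming*, *burst* and *compensation*.

Two state coordinates serve as a clock. With $\Omega=2\pi/T_{\mathrm p}$, let $x_{\mathrm t}(t)=(\cos\Omega t,\sin\Omega t,0)^\top$. Choose a smooth $\Lambda$ with compact support in $(0,2)$ and $\Lambda(1)=1$. At $x=(\varrho\cos\Omega t,\varrho\sin\Omega t,x_3)^\top$ with $\varrho\ge0$, let the first two rows of $Y(x)$ vanish and let the third be $\Lambda(\varrho)y(t,x_3)^\top$. Then $Y$ is a smooth function of $x$ alone and has growth order $q$.

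By (7), the training integral of $y$ over $[t_j,t_{j+1}]$ is $-\pi v_j$. So ICL has $G_{\mathrm t}=2\pi^2(v_0v_0^\top+v_2v_2^\top)\succ0$. The Gramian test holds because $n_0$ and $n_1$ are independent.

For $e(0)=0$ and $K=\kappa\mathrm I$, the two clock errors remain zero. Since the three stages are disjoint,
$$y(t,h)y(t,h)^\top\succeq y(t,0)y(t,0)^\top\quad\text{for all }t,h.$$
Gramian CL therefore has $G(T_{\mathrm p})\succeq G_{\mathrm t}$, which proves the last claim of the theorem.

From now on we consider ICL and write $e$ for the scalar error $x_3$. The closed loop is
$$\dot e=-\kappa e-y(t,e)^\top\tilde\theta,\qquad \dot{\tilde\theta}=y(t,e)\,e+g,\qquad g=-kG\tilde\theta.\tag{9}$$

2c) *Scales and induction hypothesis.* Put
$$\varepsilon=\frac{(1+\bar k)\kappa}{R},\qquad \delta=\frac{\kappa J_q(R)}{R^2},\qquad \eta=\sqrt\varepsilon\,\delta.\tag{10}$$
Then $1\le\kappa\le\varepsilon R$ and $R^{-2}\le\delta\le\varepsilon$. Here and in Lemma 2, implied constants depend only on $q$, and $o(\cdot)$ refers to $\varepsilon\to0$, uniformly in the remaining quantities. We take $\varepsilon\le\varepsilon_0$ with $\varepsilon_0$ sufficiently small.

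Let $c_1\le C_1$ be the constants of Lemma 2 in the Appendix, and set
$$\sigma=\tfrac12c_1\exp(-8),\qquad A=300(C_1+1),\qquad N=\Big\lfloor\frac{R}{4(C_1+1)\delta}\Big\rfloor .$$
Write $\tilde\theta(t_j)=a_jd_j+s_jn_j$. The open set of initial values is given by $a_0\in(R/2,3R/4)$ and $s_0\in(\sigma\delta,A\delta)$. It lies in the ball of radius $R$, so $\|\tilde\theta(t)\|\le R$ for all $t$.

We show by induction that, for $0\le j\le N$,
$$\kappa|e(t_j)|\le s_j,\qquad s_j\ge\sigma\delta,\qquad \sqrt{e(t_j)^2+s_j^2}\le A\kappa\delta,\tag{11}$$
$$a_j\ge\frac R2-(C_1+1)j\delta,\qquad \|\mathcal Y(t_i)\|^2\le\frac{C_1\kappa\delta}{R^2}\quad(1\le i\le j).\tag{12}$$
This holds for $j=0$. Assume it for some $j<N$, so that $a_j\ge R/4$. On $[t_j,t_{j+1})$, only $t_1,\dots,t_j$ can be stored. Hence
$$\|g\|\le\bar kC_1\kappa\delta/R\le C_1\varepsilon\delta\le\eta$$
on this interval. In each stage, $y$ stays on a fixed line, and the component of $\tilde\theta$ orthogonal to that line changes by $O(\eta)$.

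2d) *Priming.* The pair $(e,n_j^\top\tilde\theta)$ obeys the system of Lemma 1 with $B=B_j$. The hypotheses of that lemma follow from (11) and $\eta=o(\delta)$. At the end of the stage, write $\tilde\theta=ad_j+sn_j$. Then $a=a_j+O(\eta)$ and
$$0<s\le\Big(1-\frac1{300\kappa}\Big)A\kappa\delta+15\eta=A\kappa\delta-(C_1+1)\delta+o(\delta).\tag{13}$$
At the same instant,
$$\exp(-R)\le\sigma\delta\exp(-15\kappa)\le e\le s/\kappa\le A\delta\le\sqrt\delta .$$
By (6), $\sin\alpha_j\ge\frac12$ and $s=o(R)$, we also have
$$-R\le v_j^\top\tilde\theta=-a\sin\alpha_j+s\cos\alpha_j\le-R/8+o(R)\le-R/10.$$

2e) *Burst.* The pair $(e,v_j^\top\tilde\theta)$ obeys the system of Lemma 2, whose hypotheses were just checked. For some $\ell\in[c_1\delta,C_1\delta]$, the estimation error after the burst is therefore
$$S_j(ad_j+sn_j)-\ell v_j+O(\eta)=(a-\ell\sin\alpha_j)\,d_{j+1}+(s+\ell\cos\alpha_j)\,n_{j+1}+O(\eta).$$
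By (13) and $\cos\alpha_j\ge1/\sqrt2$, its $n_{j+1}$-component $s^+$ satisfies
$$c_1\delta/2\le s^+\le A\kappa\delta-\delta+o(\delta).$$
The tracking error after the burst satisfies $0<e\le\exp(-R)=o(\delta/\kappa)$.

2f) *Compensation.* Lemma 1 now applies to $(e,n_{j+1}^\top\tilde\theta)$ with $B=-B_j$. It gives $\kappa|e(t_{j+1})|\le s_{j+1}$, $s_{j+1}\ge\sigma\delta$, and
$$\sqrt{e(t_{j+1})^2+s_{j+1}^2}\le A\kappa\delta-\delta+o(\delta)\le A\kappa\delta.$$
This is (11) for $j+1$. Also, $a_{j+1}\ge a_j-C_1\delta-O(\eta)\ge a_j-(C_1+1)\delta$.

By (7) and (8), the third row of $\mathcal Y(t_{j+1})$ equals
$$\Big(\int_{t_j+15}^{t_j+105}\chi(t-t_j-15)\,e\,m(e)\,dt-\pi\Big)v_j^\top ,$$
and the other rows vanish. Lemma 2(iii) gives the remaining bound in (12) and closes the induction.

2g) *Conclusion.* For $t\le t_N$, (12) gives $\|G(t)\|\le NC_1\kappa\delta/R^2\le\kappa/R$. Since $V=\frac12\|z\|^2$ does not increase, $\|z(t)\|\ge a_N\ge R/4$. Finally, $t_N\gtrsim R/\delta=R^3/(\kappa J_q(R))$. ∎

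### C. Lower bound for the exact rank test

The data in Theorem 2 is small but may have full rank, so that theorem does not bound $T_0$. One more parameter lets us make the cancellation exact.

**Theorem 3.** *There are a $C^\infty$ regressor $\mathbb R^4\to\mathbb R^{4\times3}$, a training segment that passes the ICL test, and constants $c',\varepsilon_0'>0$ such that the following holds. Run ICL with $\Gamma=\mathrm I$, $K=\kappa\mathrm I$ and $k=0$ during replay, storing any number of replay instants and no others. For every $R$ and every integer $\kappa$ with $1\le\kappa\le\varepsilon_0'R$, some initial condition with $e(0)=0$ and $\|\tilde\theta(0)\|\le R$ has*
$$T_0\ge c'R^3/\kappa .$$

*Proof.* 3a) *A countable family of bursts.* Take the plant of Theorem 2 with $q=4$, so that $J_q\le2$, and let $\bar k=0$. For each pair of integers $(\kappa,R)$ with $1\le\kappa\le\varepsilon_0R$, select one of the solutions constructed there. For each $j<N$ divisible by four, consider the function $t\mapsto e(t_j+t)$ on $[19,104]$. This is the part of the burst stage on which $\chi$ is prescribed to equal $1$.

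There, (9) is an autonomous analytic system, so each of these functions is real-analytic on the closed interval. By Lemma 2(iv), each exceeds $R/12$ on an open subinterval. List the functions in order of increasing $R$, omitting repetitions, as $\varphi_1,\varphi_2,\dots$, with associated values $R_1\le R_2\le\dots$. Only finitely many belong to each $R$, so $R_i\to\infty$.

3b) *A function whose integral vanishes along all of them.* By analyticity, two different graphs in this list meet in finitely many points. Hence there is a smooth $F_i\ge0$, with compact support in $(19,104)\times(R_i/12,\infty)$, that is positive somewhere on the graph of $\varphi_i$ and vanishes on the graphs of $\varphi_1,\dots,\varphi_{i-1}$. We can therefore choose real numbers $f_1,f_2,\dots$ recursively such that
$$1+\sum_{i'\le i}f_{i'}\int_{19}^{104}F_{i'}(t,\varphi_i(t))\,dt=0\qquad\text{for all }i.$$
Define $f(t,h)=b(t)+\sum_if_iF_i(t,h)$ for $t\in[0,T_{\mathrm p}]$ and extend it periodically in $t$. The sum is locally finite because $R_i\to\infty$, so $f$ is smooth.

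Along each selected solution,
$$\int_{t_j}^{t_{j+1}}f(t,e(t))\,dt=0\qquad(0\le j<N).\tag{14}$$
For $j$ divisible by four, this follows from the choice of the $f_i$, since $F_{i'}$ vanishes on the graph of $\varphi_i$ for $i'>i$. In the other windows, $f$ vanishes identically.

3c) *The extended plant.* Add a state $x_4$ with reference zero and a parameter $\theta_3$. Use the block-diagonal regressor $\operatorname{diag}(Y,\Lambda(\varrho)f(t,x_3))$, with $\varrho$ and $t$ read from the clock as in 2b). Since $f(t,0)=b(t)$ on $[0,T_{\mathrm p}]$, the new training matrix is $\operatorname{diag}(G_{\mathrm t},1)\succ0$.

Start with $x_4=\tilde\theta_3=0$. These two variables stay zero, and the others follow the selected solution. By (14), the third column of $\mathcal Y(t_i)$ vanishes for $1\le i\le N$. Thus $T_0\ge t_N\gtrsim R^3/\kappa$. For non-integer $R$, use $\lfloor R\rfloor\ge R/2$ and $\varepsilon_0'=\varepsilon_0/2$. ∎

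### D. Comparative view on Gramian CL and on high gain

A burst can subtract from the integral $\mathcal Y$, whereas the integrand of $\mathcal W$ is positive semidefinite. To spoil Gramian data, the state must stay away from the reference for a fixed amount of time. This lowers the exponent to two.

**Theorem 4.** *Let Assumption 1 hold and let $\mu\in[0,1)$.*

*(i) Gramian CL satisfies $T_\mu\le T_{\mathrm p}+CR^2/\kappa$.*

*(ii) For each $\bar e\ge1$ there is a $C'$ such that, under either method, $\|e(0)\|\le\bar e$ and $\kappa\ge C'R$ imply $T_\mu\le T_{\max}$.*

*The constants depend only on $Y,x_{\mathrm t},\mathcal T_{\mathrm t},\Delta t,\Gamma,\mu$ and, for $C'$, on $\bar e$.*

*Proof.* 4a) *Gramian CL.* Choose $h_0>0$ such that $\|e\|\le h_0$ implies
$$\|Y(x)^\top Y(x)-Y(x_{\mathrm r})^\top Y(x_{\mathrm r})\|\le\frac{(1-\mu)\lambda_{\mathrm t}}{2|\mathcal T_{\mathrm t}|\Delta t}.$$
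Let $D_l$ be the measure of $I_l\cap\{\|e\|>h_0\}$. Dropping this set from the integrals $\mathcal W$ gives
$$\lambda_{\min}(G(T_{\max}+lT_{\mathrm p}))\ge\lambda_{\mathrm t}-\tfrac12(1-\mu)\lambda_{\mathrm t}-|\mathcal T_{\mathrm t}|M(0)^2D_l .$$
A failed cycle therefore has $D_l\gtrsim1$, and so $\int_{I_l}\|e\|^2dt\gtrsim1$. Now (2) proves (i).

4b) *High gain.* If $\kappa\bar e>\gamma RM(\bar e)$, then (3) keeps $\|e\|\le\bar e$. For large $C'$, we thus obtain from (3) and $\kappa\ge C'R\ge C'$ that
$$\|e(t)\|\le\bar e\exp(-C't)+\gamma M(\bar e)/C'.$$
By uniform continuity and bounded convergence, the data of cycle $0$ tends to the training data as $C'\to\infty$, uniformly over these solutions. For large $C'$, cycle $0$ does not fail. ∎

By Theorems 2 and 3, the gain order $R$ in (ii) is optimal for ICL, and the transition is abrupt. In the setting of Theorem 3, the worst-case time-to-FE still has order $R^2$ when $\kappa$ is a small multiple of $R$. It is at most one cycle when $\kappa$ is a large multiple of $R$.

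### E. Contextualization with respect to earlier work

The closest result is [1, Thm. 3], and we take from it the idea of counting failed cycles against the energy bound (2). For polynomial regressors of degree $q$, its bounds have order $R^{2q}/\kappa$ for ICL and $R^{4q}/\kappa$ for Gramian CL. The gains it prescribes for FE in cycle $0$ have order $R^{2q}$ and $R^{4q}$. Theorems 1 and 4 remove the Lipschitz assumption and cap the exponents at three and two. For bounded $e(0)$, they reduce the gain to order $R$. No lower bound is given in [1].

Jenkins, Annaswamy, Lavretsky and Gibson [7] study model reference adaptive control with a linear regressor. They transfer PE from the reference to the state over windows of length $O(R^4)$. They also exhibit a region of slow motion in which the convergence time is at least linear in $R$. Slow motion there comes from a state that lingers away from the reference, and step 4a) shows that this can delay FE by at most order $R^2/\kappa$. The longer delays of Theorem 2 need bursts. With $k\equiv0$ and $q>3$, that theorem also shows that the classical data-free law can keep $\|z\|\ge R/4$ for a time of order $R^3$, although the regressor is PE along the periodic reference.

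That contributions to $\mathcal Y$ may cancel is a known criticism of ICL, reported from a recent CL survey in [1, Sec. II-B]. Theorems 2 and 3 show that the closed loop can sustain such cancellation even after the offline test has been passed. Several ingredients of the construction are classical. These are bursting in adaptive systems [8], the semicircular orbits of the scalar adaptive regulator $\dot e=-we$, $\dot w=e^2$, and delayed loss of stability [9], which we use to postpone each burst until $\chi=1$.

The lower bounds are worst-case statements. The regressors are designed for the given training segment, windows and adaptation rate, and the set of initial values in Theorem 2 is open but thin. We make no claim about typical plants or about data stored at additional instants. For $\mu=0$, we prove that the cubic order is optimal among smooth regressors, but not that the refinement by $J_q$ is optimal for each $q$.

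## IV. Examples

The plant simulated in [1, Sec. IV] has $Y(x)=(1,1)$ for $x<1$ and $Y(x)=(x^2,x^3)$ for $x\ge1$. Its growth order is three. For large $R$, Theorem 1 lowers the ICL bound from order $R^6/\kappa$ to $R^3/(\kappa\log R)$. Theorem 4 lowers the Gramian bound from order $R^{12}/\kappa$ to $R^2/\kappa$.

A variant of the slow-motion example in [7] supplies the Gramian lower bound of the table in Section I. Let
$$Y(x)=(x,\ \max\{x-\tfrac12,0\}),\qquad x_{\mathrm t}(t)=\sin t,\qquad T_{\mathrm p}=\Delta t=2\pi,\qquad \mathcal T_{\mathrm t}=\{2\pi\}.$$
The two entries of $Y(x_{\mathrm t})$ are linearly independent functions, so the Gramian test holds. Take $\Gamma=\mathrm I$, $k=0$, $1\le\kappa\le R/16$, $x(0)=0$ and $\tilde\theta(0)=(R,0)^\top$. While $|x|<\frac12$ and $\tilde\theta_1\ge R/2$, we have
$$\dot x=-(\kappa+\tilde\theta_1)x+\kappa\sin t+\cos t.$$
Hence $|x|\le4\kappa/R\le\frac14$ and $|\dot{\tilde\theta}_1|=|xe|\le5\kappa/R$. Both conditions therefore persist up to time $R^2/(10\kappa)$. Until then, the second entry of $Y(x)$ vanishes, so $T_\mu\ge R^2/(10\kappa)$ for every $\mu\in[0,1)$.

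## Appendix

The functions $b,\chi,m$ are those of step 2b). In both lemmas, $g$ is a measurable scalar function with $|g|\le\eta$.

**Lemma 1.** *Let $\kappa\ge1$ and $\frac32\le|B|\le3$. On $[0,15]$, consider*
$$\dot e=-\kappa e+Bb\,s,\qquad \dot s=-Bb\,e+g,$$
*with $\kappa|e(0)|\le s(0)$ and $0<4\exp(8)\eta\le s(0)$. Put $\rho=\sqrt{e^2+s^2}$. Then*
$$\kappa|e(15)|\le s(15),\qquad s(15)\ge\exp(-8)s(0),\qquad \rho(15)\le\rho(0)+15\eta.$$
*If $B>0$, then also*
$$e(15)\ge\exp(-15\kappa)s(0),\qquad \rho(15)\le\Big(1-\frac1{300\kappa}\Big)\rho(0)+15\eta.$$

*Proof.* As long as $s\ge\exp(-8)s(0)$, we have $|g/s|\le\frac14$, and $\zeta=e/s$ obeys
$$\dot\zeta=-(\kappa+g/s)\zeta+Bb\,(1+\zeta^2),\qquad \kappa+g/s\in[\tfrac34\kappa,\tfrac54\kappa].$$
At $|\zeta|=1/\kappa$, the first term has modulus at least $\frac34$ and the second at most $\frac12$. So $|\zeta|\le1/\kappa$ is preserved. Then $\dot s/s=-Bb\zeta+g/s\ge-\frac12$, which gives $s\ge\exp(-7.5)s(0)$. These estimates therefore hold on all of $[0,15]$. Moreover,
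$$\dot\rho\le-\frac{\kappa\zeta^2}{1+\zeta^2}\,\rho+\eta.\tag{15}$$
This proves the first three claims.

Let $B>0$. Then $Bb\ge\frac18$ on $[2,12]$. For $t\in[11,12]$, variation of constants from time $2$ gives
$$\kappa\zeta(t)\ge-\exp(-\tfrac{27}4)+\tfrac1{10}\big(1-\exp(-\tfrac{45}4)\big)\ge\tfrac1{12}.$$
Afterwards $\dot\zeta\ge-\frac54\kappa\zeta$, so $\zeta(15)\ge\exp(-4\kappa)/(12\kappa)\ge\exp(-7\kappa)$. This yields the bound on $e(15)$. On $[11,12]$, the damping coefficient in (15) is at least $1/(288\kappa)$. The bound on $\rho(15)$ follows from $\exp(-1/(288\kappa))\le1-1/(300\kappa)$. ∎

**Lemma 2.** *Let $\kappa\ge1$ and let $\varepsilon,\delta,\eta$ be as in (10). There are constants $0<c_1\le C_1$, depending only on $q$, such that the following holds for sufficiently small $\varepsilon$. On $[0,90]$, consider*
$$\dot e=-\kappa e-\chi\,e\,m(e)\,w,\qquad \dot w=\chi\,e^2m(e)+g,$$
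*with $\exp(-R)\le e(0)\le\sqrt\delta$ and $U=-w(0)\in[R/10,R]$. Then:*

*(i) $0<e(90)\le\exp(-R)$;*

*(ii) $w(90)=U-\ell$ with $c_1\delta\le\ell\le C_1\delta$;*

*(iii) $\big|\int_0^{90}\chi\,e\,m(e)\,dt-\pi\big|^2\le C_1\kappa\delta/R^2$;*

*(iv) $e(t)\ge R/11$ for some $t\in(4,89)$.*

*Proof.* The right-hand side of the first equation is a multiple of $e$, so $e$ stays positive.

a) *Delay on $[0,4]$.* As long as $e\le2\sqrt\delta$, we have $m(e)=1+o(1)$ and $w=-U+O(\delta)$. Hence
$$\tfrac d{dt}\log e=-\kappa-\chi\,m(e)\,w=U\chi+o(R).$$
On $[0,3]$, we have $\chi w\ge0$ and therefore
$$e(t)\le\sqrt\delta\exp(-\kappa t).\tag{16}$$
On $[3,4]$, we have $\int_0^t\chi\in[-2,-1]$ and therefore
$$\exp(-4R)\le e(t)\le\exp(-R/20).\tag{17}$$
Since $\delta\ge R^{-2}$, the level $2\sqrt\delta$ is not reached on $[0,4]$. Thus (16) and (17) hold on their full intervals.

b) *Passage on $[4,90]$.* Introduce $r>0$ and $\xi\in\mathbb R$ by $e=r/\cosh\xi$ and $w=r\tanh\xi$. Then $r^2=e^2+w^2$ and $\sinh\xi=w/e$. Differentiation gives
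$$\dot r=-\frac{\kappa e^2}{r}+\frac{gw}{r},\qquad \dot\xi=\chi\,r\,m(e)+\frac{\kappa w+g}{r}.\tag{18}$$
In particular, $r\le2R$ throughout. By a), $r=U+O(\delta)$ on $[0,4]$, and $-5R\le\xi(4)<0$.

Work on the maximal initial subinterval of $[0,90]$ on which $r\ge R/11$. There, the last term of $\dot\xi$ has modulus at most $2\kappa=o(R)$. At times in $[4,89]$, it follows that
$$\tfrac1{12}R\,m(e)\le\dot\xi\le3R\,m(e).\tag{19}$$
If time $89$ is reached, then $\xi(89)\ge-5R+\frac{85}{12}R=\frac{25}{12}R$. Afterwards $\dot\xi\ge-2\kappa$. At times in $[89,90]$, we thus have
$$\xi\ge2R,\qquad e\le4R\exp(-2R)\le\exp(-R).\tag{20}$$

By (16), (17) and (20), the times outside $[4,89]$ contribute at most $\delta$ to $\kappa\int e^2dt$ and at most $2\sqrt\delta$ to $\kappa\int e\,dt$.

Within $[4,89]$, substitute $h=R\exp(-|\xi|)$, separately for $\xi<0$ and $\xi>0$. We have $e\asymp h$ and $m(e)\asymp(1+h)^{q-1}$. By (19),
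$$dt\asymp\frac{|dh|}{R\,h\,(1+h)^{q-1}}.$$
The contributions of these times therefore satisfy
$$\int e^2dt\lesssim\frac1R\int_0^R\frac{h\,dh}{(1+h)^{q-1}}\asymp\frac{J_q(R)}R,\tag{21}$$
$$\int e\,dt\lesssim\frac1R\int_0^R\frac{dh}{(1+h)^{q-1}}\le\frac{\sqrt{J_q(R)}}R.\tag{22}$$
The last step is the Cauchy–Schwarz inequality, with $\int_0^R(1+h)^{2-q}dh\le J_q(R)$ and $\int_0^\infty(1+h)^{-q}dh\le1$.

Now (18) and (21) show that $r=U+O(\delta)>R/11$ on the maximal subinterval. It is therefore all of $[0,90]$. Claim (i) follows from (20). Claim (iv) holds at the instant at which $\xi=0$.

c) *Loss in the reflection.* During $[4,89]$, $\xi$ sweeps through $[0,2R]$, so $h$ covers $[\frac12,R]$. Thus (21) has a matching lower bound. With (10), we obtain
$$\int_0^{90}\frac{\kappa e^2}{r}\,dt\asymp\delta,\qquad \int_0^{90}\frac{\kappa e}{r}\,dt\lesssim\frac{\sqrt\delta}{R}+\frac{\kappa\sqrt{J_q(R)}}{R^2}\lesssim\frac{\sqrt{\kappa\delta}}R.\tag{23}$$
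At the end points, $r(0)=U+O(\delta/R)$ and $r(90)=w(90)+O(\exp(-R))$. Integrating the first equation of (18) gives
$$U-w(90)=\int_0^{90}\frac{\kappa e^2}{r}\,dt+o(\delta),$$
which proves (ii).

d) *The half-turn.* Define $\psi\in(0,\pi)$ by $e=r\sin\psi$ and $w=-r\cos\psi$. By (18),
$$\dot\psi=\frac er\,\dot\xi=\chi\,e\,m(e)+O\Big(\frac{\kappa e}r\Big).$$
Moreover, $\psi(0)=O(\sqrt\delta/R)$ and $\pi-\psi(90)=O(\exp(-R))$. Integrating and using (23) proves (iii). ∎
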